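\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title[Conditional laws needed in extensivity]{How many conditional laws\\ are needed in extensivity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The extensivity, or chain rule, in the Shannon--Khinchin axioms is imposed for all marginal laws and all conditional laws.
Takatsu showed that, for an entropy with a $C^2$-density whose second derivative is negative, the coefficients in this rule cannot be any function of the marginal probabilities other than a power.
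We ask how many conditional laws are responsible for this rigidity.

Consider a nonzero functional that vanishes at the one-point law and satisfies continuity, maximality and expandability. No density is assumed.
We prove that extensivity with an unknown positive coefficient function, imposed only for three uniform conditional laws whose sizes exceed one and are not all powers of one integer, forces the coefficient to be a power and the functional to be a multiple of the Boltzmann--Gibbs entropy or of a Tsallis entropy.
No two conditional laws characterize these entropies.
If the coefficient is a prescribed power, the least number of conditional laws is two.
Without maximality no finite set of conditional laws is enough, which we deduce from the finiteness theorem for unit equations.
In contrast, for symmetric functionals and positive coefficients, the single marginal law $(1/3,2/3)$ with arbitrary conditional laws is enough, even without maximality.
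\end{abstract}
\maketitle

\section{Introduction and results}
Axiomatic descriptions of entropy rest on a rule that tells how the entropy changes when an outcome is split into finer ones.
Let $\cP_n$ be the set of probability vectors in $\mathbb{R}^n$.
We call the elements of $\cP:=\bigsqcup_{n\in\mathbb{N}}\cP_n$ \emph{laws}, and write $u_n:=(1/n,\dots,1/n)$ for the uniform law of \emph{size} $n$.
Throughout, a \emph{functional} is a map $S:\cP\to\mathbb{R}$ with $S(u_1)=0$.
It is \emph{symmetric} if it is invariant under permutations of the entries, and it has \emph{density} $s$ if $S(p)=\sum_j s(p_j)$.
The basic examples are
\[
S_1(p):=-\sum_j p_j\log p_j,\qquad
S_q(p):=\frac{1}{q-1}\Big(1-\sum_j p_j^q\Big)\quad (q>0,\ q\neq1).
\]
We count the Boltzmann--Gibbs entropy $S_1$ among the \emph{Tsallis entropies} $S_q$.
These functionals have the following three properties.
\begin{itemize}
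\item[(I)] (continuity) The restriction of $S$ to each $\cP_n$ is continuous.
\item[(II)] (maximality) The maximum of $S$ on $\cP_n$ is attained at $u_n$.
\item[(III)] (expandability) Appending a zero to a law does not change the value of $S$.
\end{itemize}

For $p\in\cP_n$, $y\in\cP_m$ and $1\le j\le n$, put
\[
p\circ_j y:=(p_1,\dots,p_{j-1},p_jy_1,\dots,p_jy_m,p_{j+1},\dots,p_n).
\]
Given $f:(0,1]\to\mathbb{R}$, we say that $S$ is \emph{$f$-extensive at $y$} if
\begin{equation}\label{ext}
S(p\circ_j y)=S(p)+f(p_j)S(y)\quad\text{for all } p\in\cP \text{ and all } j \text{ with } p_j>0.
\end{equation}
If $p$ has positive entries and each $y^j$ is either $u_1$ or a law at which $S$ is $f$-extensive, then repeated use of \eqref{ext} gives the familiar form
\begin{equation}\label{chain}
S((p_1y^1,\dots,p_ny^n))=S(p)+\sum_{j=1}^n f(p_j)S(y^j).
\end{equation}
Here $(p_1y^1,\dots,p_ny^n)$ is the joint law with marginal law $p$ and conditional laws $y^1,\dots,y^n$.
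The entropy $S_q$ is $r^q$-extensive at every law.
The converse is due to Khinchin for $q=1$ and to Suyari in general.

\begin{theorem}[\cite{Khinchin,Suyari}]\label{KS}
Let $q>0$. A functional that satisfies {\rm(I)--(III)} and is $r^q$-extensive at every law is a nonnegative multiple of $S_q$.
\end{theorem}

Many variants are known; see \cite{ESSa,Leinster} and the references therein.
In the line of work begun by Faddeev~\cite{Faddeev} and Dar\'oczy~\cite{Daroczy}, maximality is dispensed with:
a functional that is continuous on $\cP_2$ and $r^q$-extensive at every law in $\cP_2$ is a multiple of $S_q$ (see \cite[Theorem~1]{JK}).
Takatsu~\cite[Theorem~1.2]{Takatsu} treated the coefficient $f$ as an unknown.
She proved that if $S$ has a density $s\in C([0,1])\cap C^2((0,1])$ with $s''<0$ and satisfies \eqref{chain} for all laws, then $f$ is a power and $S$ is a Tsallis entropy up to constants.
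Her proof differentiates \eqref{chain} along a continuous family of conditional laws.

In this paper we ask whether finitely many conditional laws already force these conclusions, and if so, how many.
We have not found this question in the literature.
Our main result says that three are enough, for instance $u_2,u_3,u_4$ or $u_2,u_3,u_5$.
It needs no density, no symmetry and no regularity of $f$.

\begin{theorem}\label{three}
Let $\cN\subset\{2,3,\dots\}$ have at least three elements, not all of which are powers of one integer.
Let $S\not\equiv0$ be a functional satisfying {\rm(I)--(III)}.
Assume that, for some $f:(0,1]\to\mathbb{R}$, it is $f$-extensive at $u_a$ for every $a\in\cN$.
Then there exists $c>0$ such that one of the following holds.
\begin{itemize}
\item[{\rm(i)}] $f(r)=r^q$ on $(0,1]$ and $S=cS_q$ for some $q>0$.
\item[{\rm(ii)}] $f=0$ on $(0,1/\min\cN]$ and $S(p)=c\big(1-\sum_j f(p_j)\big)$ on $\cP$, where $f(0):=0$.
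\end{itemize}
In particular, {\rm(i)} holds if $f$ is positive.
\end{theorem}

Call $\cY\subset\cP$ \emph{sufficient} if every functional with (I)--(III) that is $f$-extensive at all $y\in\cY$, for some positive $f$, is a multiple of a Tsallis entropy.
The next theorem shows that no two laws are sufficient, even within the class of densities used in \cite{Takatsu}.

\begin{theorem}\label{two}
Let $\cY$ be either a set of at most two laws, or a set of uniform laws whose sizes are powers of one integer.
Then there exist $s\in C([0,1])\cap C^\infty((0,1])$ with $s(0)=s(1)=0$ and $s''<0$, and a positive function $f$, such that the functional with density $s$ satisfies {\rm(I)--(III)}, is $f$-extensive at every $y\in\cY$, and is not a multiple of any Tsallis entropy.
If all laws in $\cY$ are uniform, then $f$ can be chosen not to be a power.
\end{theorem}

Hence the least cardinality of a sufficient set is three.
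Moreover, for $\cN\subset\{2,3,\dots\}$, the set $\{u_a\mid a\in\cN\}$ is sufficient if and only if $\cN$ is as in Theorem~\ref{three}.
When the coefficient is prescribed, as in Theorem~\ref{KS}, exactly one law is saved.
Integers $a,b\ge2$ are called \emph{multiplicatively independent} if $\log a/\log b\notin\mathbb{Q}$.

\begin{theorem}\label{fixed}
Let $q>0$.
\begin{itemize}
\item[{\rm(1)}] Let $a,b\geq 2$ be multiplicatively independent integers.
A functional that satisfies {\rm(I)--(III)} and is $r^q$-extensive at $u_a$ and $u_b$ is a nonnegative multiple of $S_q$.
\item[{\rm(2)}] For every $y\in\cP$, there exists a nonnegative symmetric functional that satisfies {\rm(I)--(III)}, is $r^q$-extensive at $y$, and is not a multiple of $S_q$.
\end{itemize}
\end{theorem}

Maximality is redundant when all conditional laws are used, but it becomes indispensable when only finitely many are.
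Recall that the rank of an abelian group $\Gamma$ is the dimension of $\Gamma\otimes\mathbb{Q}$.
The nonzero entries of finitely many laws generate a multiplicative group of finite rank.

\begin{theorem}\label{rank}
Let $q>0$ and let $\Gamma$ be a multiplicative subgroup of $(0,\infty)$ of finite rank.
There exists a nonnegative symmetric functional $S$ that satisfies {\rm(I)} and {\rm(III)}, is $r^q$-extensive at every law whose nonzero entries lie in $\Gamma$, and is not a multiple of $S_q$.
If $\Gamma$ contains no algebraic number other than $1$, then $S$ can be chosen to satisfy {\rm(II)} as well.
\end{theorem}

Finally we fix the marginal law and let the conditional laws vary.
The coefficients are then finitely many unknown numbers, and one law is enough without maximality.

\begin{theorem}\label{marginal}
Let $p\in\cP_n$, $n\ge2$, have positive entries, and assume that $\log p_i/\log p_j$ is irrational for some $i,j$.
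Let $S\not\equiv0$ be a symmetric functional satisfying {\rm(I)} and {\rm(III)}.
If there exist $f_1,\dots,f_n>0$ such that
\begin{equation}\label{one}
S((p_1y^1,\dots,p_ny^n))=S(p)+\sum_{j=1}^n f_jS(y^j)\quad\text{for all } y^1,\dots,y^n\in\cP,
\end{equation}
then there exists $q>0$ such that $f_j=p_j^q$ for all $j$ and $S$ is a multiple of $S_q$.
The conclusion fails for every $p$ with all ratios $\log p_i/\log p_j$ rational.
\end{theorem}

\begin{remark}
(1)
The closest result that we know is due to Bom and Bessa~\cite[Theorem~III.2]{BB}, who weakened the composability axiom studied in \cite{ET}.
They consider a functional that is unbounded above and has a continuous density vanishing at $0$ and $1$.
They assume that its value at the product of $p$ and $u_a$ is a function of $S(p)$ for two multiplicatively independent sizes $a$, and conclude that $S$ is a multiple of $S_q$ with $0<q\le1$.
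They also show by a log-periodic perturbation that one size is not enough.
We too use independent sizes and log-periodic perturbations.
Their hypothesis is different from \eqref{ext}, and it reduces to one scaling equation for the density at each size.
In our setting there is no density, every $q>0$ occurs, and two independent sizes do not determine an unknown coefficient.

(2)
If $S$ has a continuous, strictly concave density with $s(0)=s(1)=0$, then (I)--(III) hold by \cite[Proposition~2.1]{Takatsu}, and \eqref{ext} at $u_a$ makes $f$ positive.
Thus Theorem~\ref{three} contains Takatsu's theorem for densities normalized in this way.
The alternative (ii) does occur without strict concavity.
The functional with density $\min\{t,1-t\}$ is $f$-extensive at every uniform law, with $f(r)=\max\{2r-1,0\}$.

(3)
In Theorems~\ref{three} and~\ref{fixed}(1), maximality is used only to know that $S(u_n)$ is nondecreasing in $n$, which is Shannon's original monotonicity axiom~\cite{Shannon}.
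So Shannon's characterization needs only the splittings of an outcome into halves and into thirds.
By Theorem~\ref{rank}, Faddeev's characterization cannot be reduced to finitely many splittings.

(4)
For Lebesgue-almost every $(y^1,\dots,y^k)\in\cP_{m_1}\times\dots\times\cP_{m_k}$ with all $m_i\ge2$, the free coordinates are algebraically independent.
Every nontrivial product of integer powers of the entries is then transcendental.
A nonzero multiple of $S_{q'}$ is $r^q$-extensive at such a law only if $q'=q$.
Hence Theorem~\ref{rank} shows that almost every finite set of laws is insufficient, however large it is.
\end{remark}

In Section~\ref{proofs} we first prove three propositions and deduce Theorem~\ref{three} from them.
The remaining theorems are then proved in the order stated.

\section{Proofs}\label{proofs}
For $x\ge1$ and $z\in\mathbb{C}$, put
\[
e_z(x):=\int_1^x t^{z-1}\,dt,
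\]
so that $e_z(x)=(x^z-1)/z$ for $z\neq0$ and $e_0(x)=\log x$. We have
\[
e_z(ax)-e_z(x)=e_z(a)x^z,\qquad S_q(u_n)=e_{1-q}(n).
\]
Integers greater than $1$ that are pairwise multiplicatively dependent are powers of one integer.
Hence the set $\cN$ in Theorem~\ref{three} contains a multiplicatively independent pair.

The first proposition is the classical reduction to uniform laws \cite{Shannon,Khinchin}, carried out with restricted numerators.

\begin{proposition}\label{dense}
Let $a,b\ge2$ be multiplicatively independent integers, and let $U$ be a functional satisfying {\rm(I)}.
If $U(p\circ_ju_a)=U(p\circ_ju_b)=U(p)$ whenever $p_j>0$, and $U(u_N)=0$ for all $N$, then $U\equiv0$.
\end{proposition}

\begin{proof}
The group generated by $a$ and $b$ is dense in $(0,\infty)$.
Clearing denominators, we see that the laws
\[
\Big(\frac{m_1}{N},\dots,\frac{m_n}{N}\Big),\qquad m_j\in\{a^kb^l\mid k,l\ge0\},\quad N=\sum_{j=1}^n m_j,
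\]
are dense in $\cP_n$.
Such a law is turned into $u_N$ by repeatedly splitting entries into $a$ or $b$ equal parts, so $U$ vanishes at it.
Continuity gives $U\equiv0$.
\end{proof}

The denominator $N$ above is not restricted to products of $a$ and $b$, so we must determine $S(u_N)$ for every $N$.
For this we use a variant of Erd\H{o}s' theorem on monotone additive functions~\cite{Erdos}.
Like the usual proofs of such results (see \cite{Leinster}), the proof works with digit expansions.

\begin{proposition}\label{digits}
Let $a,b\ge2$ be multiplicatively independent integers.
Suppose that $\ell:\mathbb{N}\to\mathbb{R}$ satisfies
\[
\ell(an)=\ell(n)+\lambda_a,\qquad \ell(bn)=\ell(n)+\lambda_b,\qquad \ell(n+1)-\ell(n)\ge -Cn^{-\delta}
\]
for all $n$, with constants $\lambda_a,\lambda_b\in\mathbb{R}$ and $C,\delta>0$.
Then $\ell(n)=\ell(1)+\lambda\log n$, where $\lambda=\lambda_a/\log a=\lambda_b/\log b$.
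\end{proposition}

\begin{proof}
Subtracting $\lambda_a\log n/\log a$ from $\ell$ and changing $C$ and $\delta$, we may assume $\lambda_a=0$.
If $an\le m<a(n+1)$, comparison with $an$ and with $a(n+1)$ gives
\[
\ell(m)\ge\ell(n)-aCn^{-\delta},\qquad \ell(m+1)\le\ell(n+1)+aCn^{-\delta}.
\]
Now let $a^kn\le m<a^k(n+1)$ with $k\geq 0$.
We apply these inequalities along the sequence $\lfloor m/a^{k-i}\rfloor\ge a^in$, $0\le i\le k$, and sum a geometric series. This yields
\begin{equation}\label{prefix}
\ell(m)\ge\ell(n)-C'n^{-\delta},\qquad \ell(m+1)\le\ell(n+1)+C'n^{-\delta}
\end{equation}
with $C':=aC/(1-a^{-\delta})$.
Taking for $n$ the leading digit of $m$ in base $a$, we find that $\ell$ is bounded. Therefore $\lambda_b=0$.

Fix $m,n,i\in\mathbb{N}$.
Since $\log b/\log a$ is irrational, there exist integers $k,l\ge0$ with
$a^k(a^in)\le b^lm<a^k(a^in+1)$.
By \eqref{prefix},
\[
\ell(m)=\ell(b^lm)\ge\ell(a^in)-C'(a^in)^{-\delta}=\ell(n)-C'(a^in)^{-\delta}.
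\]
Letting $i\to\infty$ gives $\ell(m)\ge\ell(n)$. As $m$ and $n$ are arbitrary, $\ell$ is constant.
\end{proof}

The next proposition is the only place where a third law is needed.
The second half of its proof follows the standard treatment of difference equations by the Laplace transform (see \cite{BC}).

\begin{proposition}\label{spectral}
Let $\cN$ be as in Theorem~{\rm\ref{three}} and let $\theta\in\mathbb{R}$.
Let $g:[1,\infty)\to\mathbb{C}$ be continuous. Assume that, for each $x\ge1$, the quotient
\[
\frac{g(ax)-g(x)}{e_\theta(a)}
\]
does not depend on $a\in\cN$.
Then $g=\alpha+\beta e_\theta$ for some constants $\alpha,\beta$.
\end{proposition}

\begin{proof}
For $a<b$ in $\cN$, put
\[
\kappa_{ab}:=\frac{e_\theta(b)}{e_\theta(a)}>1,\qquad E_{ab}(z):=e_z(b)-\kappa_{ab}\,e_z(a).
\]
We claim that $\theta$ is a simple zero of each $E_{ab}$, and that these entire functions have no other common zero.

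For real $z$, the derivative $\partial_z\log e_z(x)$ is the mean of $\log t$ with respect to $t^{z-1}dt$ on $[1,x]$, which is strictly increasing in $x>1$.
Thus $e_z(b)/e_z(a)$ has positive derivative in $z\in\mathbb{R}$.
So $\theta$ is the only real zero of $E_{ab}$, and it is simple.

Let $z=\sigma+\ii\tau$ be a common zero. Then there exists $w\in\mathbb{C}$ such that
\begin{equation}\label{line}
a^z=1+we_\theta(a)\quad\text{for all } a\in\cN\cup\{1\}.
\end{equation}
Take absolute values, and let $v(t):=\int_0^te^{\theta u}du$ for $t\in\mathbb{R}$. We see that the real function
\[
F(t):=|1+wv(t)|^2-e^{2\sigma t}
\]
has at least four real zeros.
It is annihilated by $\partial_t(\partial_t-\theta)(\partial_t-2\theta)(\partial_t-2\sigma)$.
By Rolle's theorem, a nonzero real solution of a fourth-order equation with constant coefficients and real characteristic roots has at most three real zeros.
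Hence $F\equiv0$.

If $\theta=0$, then the polynomial $|1+wt|^2$ is an exponential function, so $w=0$.
If $\theta\neq0$, then
\[
\Big|1-\frac w\theta+\frac w\theta x\Big|^2=x^{2\sigma/\theta}\quad\text{for all } x>0.
\]
The polynomial on the left is therefore a monomial. Its constant or its quadratic coefficient vanishes, so $w\in\{0,\theta\}$.
In all cases \eqref{line} shows that $a^z$ is a positive number, that is, $\tau\log a\in2\pi\mathbb{Z}$ for every $a\in\cN$.
Multiplicative independence gives $\tau=0$, and the claim follows.

The assumption on $g$ reads
\begin{equation}\label{difference}
g(bx)-\kappa_{ab}\,g(ax)+(\kappa_{ab}-1)g(x)=0\quad\text{for } x\ge1.
\end{equation}
For $T\ge b$ it implies $\max_{[1,bT/a]}|g|\le(2\kappa_{ab}-1)\max_{[1,T]}|g|$, so $g$ grows at most polynomially.
Hence
\[
\widehat g(z):=\int_1^\infty g(x)x^{-z-1}\,dx
\]
is holomorphic and bounded on some right half-plane, and tends to $0$ as $\Re z\to\infty$.
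From \eqref{difference} we obtain
\begin{equation}\label{mellin}
zE_{ab}(z)\,\widehat g(z)=R_b(z)-\kappa_{ab}R_a(z),\qquad
R_a(z):=\int_1^a\Big(\frac ax\Big)^zg(x)\,\frac{dx}{x}.
\end{equation}
Thus $\widehat g$ is meromorphic on $\mathbb{C}$, and $z(z-\theta)\widehat g(z)$ is entire by the claim.
The functions $1$ and $e_\theta$ satisfy \eqref{difference}, and their transforms are $1/z$ and $1/(z(z-\theta))$.
After subtracting a linear combination of them from $g$, we may assume that $\widehat g$ is entire. It remains to prove $g=0$.

As $\Re z\to-\infty$, the right-hand side of \eqref{mellin} stays bounded, while
\[
zE_{ab}(z)=b^z-\kappa_{ab}\,a^z+\kappa_{ab}-1\longrightarrow\kappa_{ab}-1>0
\]
uniformly in the imaginary part. So $\widehat g$ is bounded on a left half-plane as well.
It is an entire quotient of two entire functions of exponential type, so it has finite order.
The Phragm\'en--Lindel\"of principle then bounds it on the remaining vertical strip.
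By Liouville's theorem $\widehat g=0$, and the uniqueness of the Laplace transform gives $g=0$.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{three}}]
Put $L(n):=S(u_n)$ for $n\in\mathbb{N}$ and $g(x):=xf(1/x)$ for $x\ge1$.
We have $L(1)=0$, and $L$ is nondecreasing by (II) and (III).
Splitting every entry of $u_n$ into $a$ equal parts gives
\begin{equation}\label{L}
L(an)-L(n)=L(a)g(n)\quad\text{for } a\in\cN,\ n\in\mathbb{N}.
\end{equation}
If $L(a)=0$ for some $a\in\cN$, then $L(a^k)=0$ for all $k$. This implies $L\equiv0$, and then $S\equiv0$ by Proposition~\ref{dense}.
Therefore $L>0$ on $\cN$, and \eqref{L} gives $g(1)=1$.
The identity
\[
f(r)L(a)=S((1-r,r)\circ_2u_a)-S((1-r,r)),
\]
together with (I) and (III), shows that $f$ is continuous and that $f(r)\to0$ as $r\downarrow0$.

For $a,b\in\cN$, an entry $r$ can be split into $ab$ equal parts in two orders. Thus
\[
f(r)L(a)+af(r/a)L(b)=f(r)L(b)+bf(r/b)L(a),
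\]
which means that
\begin{equation}\label{commute}
\frac{g(ax)-g(x)}{L(a)}=\frac{g(bx)-g(x)}{L(b)}\quad\text{for } a,b\in\cN,\ x\ge1.
\end{equation}

\smallskip\noindent
\emph{Step 1: if $L(a)=L(b)$ for some $a<b$ in $\cN$, then {\rm(ii)} holds.}
By \eqref{L}, $L$ is constant on each interval $[an,bn]$.
Consecutive intervals overlap for large $n$, so $L$ is eventually constant and $g(n)=0$ for all large $n$.
By \eqref{commute}, the continuous function $t\mapsto g(e^t)$ has period $\log(b/a)$ on $[\log a,\infty)$.
The numbers $\log n$ with $n$ large are dense modulo this period, so $g=0$ on $[a,\infty)$.

Since $g(1)=1$, we can choose $x\geq 1$ with $g(x)\ne0$ and $g=0$ on $[2x,\infty)$.
At this $x$, \eqref{commute} shows that $L$ takes a single value $c$ on $\cN$.
We may therefore take $a=\min\cN$ in the preceding paragraph, and so $f=0$ on $(0,1/a]$.
By \eqref{L}, $L(a^k)=c$ for all $k\ge1$, whence $L(n)=c$ for $n\ge a$.
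The functional
\[
U(p):=S(p)-c\Big(1-\sum_jf(p_j)\Big)
\]
satisfies (I), and $U(p\circ_ju_b)-U(p)=cbf(p_j/b)=0$ for all $b\in\cN$.
Also $U(u_n)=U(u_{an})=0$.
Proposition~\ref{dense} gives $U\equiv0$, which is (ii).

From now on we assume that $L$ is strictly increasing on $\cN$.

\smallskip\noindent
\emph{Step 2: there exist $c>0$ and $\theta\in\mathbb{R}$ such that $L=ce_\theta$ on $\cN$.}
Consider the Dirichlet series
\[
D(z):=\sum_{m\ge2}d_mm^{-z},\qquad d_m:=L(m)-L(m-1)\ge0,
\]
and let $\theta$ be its abscissa of convergence. We first check that $\theta$ is finite.
Fix $a<b$ in $\cN$ and $1<\rho<b/a$, and put $\kappa:=L(b)/L(a)>1$. By \eqref{L},
\[
L(bn)=\kappa L(an)-(\kappa-1)L(n)\le\kappa L(an).
\]
With $n=\lceil m/b\rceil$, this gives $L(m)\le\kappa L(\lfloor m/\rho\rfloor)$ for large $m$.
So $L$ grows at most polynomially and $\theta<\infty$. On the other hand,
\[
(L(b)-L(a))g(n)=L(bn)-L(an)\le L(abn)-L(an)=L(b)g(an).
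\]
It follows that $L(a^{k+1})-L(a^k)=L(a)g(a^k)\ge L(a)(1-1/\kappa)^k$, and so $\theta>-\infty$.

For any $a\in\cN$, comparison with an integral gives
\[
\sum_{m/a\le n<m}n^{-z-1}=e_z(a)m^{-z}+O(m^{-\Re z-1}),
\]
locally uniformly in $z\in\mathbb{C}$.
For $\Re z>\theta$, this estimate and \eqref{L} justify the computation
\[
L(a)\sum_{n\ge1}g(n)n^{-z-1}
=\sum_{m\ge2}d_m\sum_{m/a\le n<m}n^{-z-1}
=e_z(a)D(z)+H_a(z),
\]
where $H_a$ is holomorphic for $\Re z>\theta-1$.
Consequently, for any $a,b\in\cN$, the function
\[
\Big(\frac{e_z(a)}{L(a)}-\frac{e_z(b)}{L(b)}\Big)D(z)
\]
extends holomorphically to a neighborhood of $\theta$.
By Landau's theorem, a Dirichlet series with nonnegative coefficients is singular at its abscissa of convergence.
Hence the first factor vanishes at $z=\theta$, as required.

\smallskip\noindent
\emph{Step 3: {\rm(i)} holds.}
By Step 2 and \eqref{commute}, Proposition~\ref{spectral} applies to $g$.
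Since $g$ is real and $g(1)=1$, we get $g=1+\beta e_\theta$ with $\beta\in\mathbb{R}$.
Fix multiplicatively independent $a,b\in\cN$.

Suppose that $\theta\ne0$, and write $g(x)=1-\gamma+\gamma x^\theta$ with $\gamma:=\beta/\theta$.
As $g(x)/x=f(1/x)\to0$ for $x\to\infty$, we have $\gamma=0$ or $\theta<1$.
In either case the monotonicity of $L$ shows that $\ell:=L-c\gamma e_\theta$ satisfies the inequality in Proposition~\ref{digits}.
By \eqref{L},
\[
\ell(an)-\ell(n)=c(1-\gamma)e_\theta(a),
\]
and similarly for $b$. Proposition~\ref{digits} yields
\[
(1-\gamma)\frac{e_\theta(a)}{\log a}=(1-\gamma)\frac{e_\theta(b)}{\log b}.
\]
The function $e_\theta(x)/\log x=\int_0^1x^{\theta t}dt$ is strictly monotone in $x>1$, so $\gamma=1$.
Then $\theta<1$, and the same proposition gives $\ell\equiv0$.

Suppose that $\theta=0$, and put $\ell(n):=L(n)-c\log n-\frac12c\beta(\log n)^2$.
Then $\ell(an)-\ell(n)=-\frac12c\beta(\log a)^2$, and similarly for $b$.
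Proposition~\ref{digits} with $\delta=1/2$ gives $\beta\log a=\beta\log b$. Thus $\beta=0$ and $\ell\equiv0$.

In both cases $q:=1-\theta$ is positive, $f(r)=r^q$, and $S(u_n)=cS_q(u_n)$ for all $n$.
Applying Proposition~\ref{dense} to $S-cS_q$ completes the proof.
\end{proof}

The counterexamples in Theorems~\ref{two} and~\ref{fixed} come from complex powers.
For $y\in\cP$ and $z\in\mathbb{C}$, put
\[
\zeta_y(z):=\sum_{i:\,y_i>0}y_i^z-1.
\]
We always have $\zeta_y(1)=0$.
The following standard consequence of almost periodicity provides further zeros.

\begin{proposition}\label{zeros}
Let $\chi(z)=\sum_k\alpha_k\rho_k^z$ be a finite sum with $\alpha_k\in\mathbb{R}$ and $\rho_k>0$.
If $\chi(1)=0$, then $\chi$ has a nonreal zero $z$ with $\Re z>1/2$.
\end{proposition}

\begin{proof}
We may assume $\chi\not\equiv0$.
By Dirichlet's approximation theorem, there exist $\tau_l\to\infty$ such that $\rho_k^{\ii\tau_l}\to1$ for every $k$.
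Then $\chi(\,\cdot+\ii\tau_l)\to\chi$ locally uniformly.
By Hurwitz's theorem, $\chi$ has a zero within distance $1/4$ of $1+\ii\tau_l$ for large $l$.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{two}}]
We first find a nonreal $z$ with $\Re z\ge1/2$, and $w\in\mathbb{C}$, such that
\begin{equation}\label{zw}
\zeta_y(z)=w\,\zeta_y(1/2)\quad\text{for all } y\in\cY.
\end{equation}
Note that $\zeta_{u_a}(z)=a^{1-z}-1$.
If $\cY$ consists of uniform laws whose sizes are powers of an integer $d\ge2$, we take $z=1/2+2\pi\ii/\log d$ and $w=1$.
Otherwise $\cY$ has at most two elements.
Point masses satisfy \eqref{zw} for all $z$ and $w$, and all other laws have $\zeta_y(1/2)>0$.
So we may assume that $\cY=\{y,y'\}$ contains no point mass, and apply Proposition~\ref{zeros} to
$\zeta_y/\zeta_y(1/2)-\zeta_{y'}/\zeta_{y'}(1/2)$.
If here $y=u_a$ and $y'=u_b$ with $a,b$ multiplicatively independent, then $w\ne0$, because $a^{1-z}=b^{1-z}=1$ implies $z=1$.

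For $\varepsilon>0$, define
\begin{equation}\label{example}
s(t):=t^{1/2}-t+\varepsilon\Re(t^z-t),\qquad
f(r):=\frac{r^{1/2}+\varepsilon\Re(wr^z)}{1+\varepsilon\Re w},
\end{equation}
where $0^z:=0$. Since $\Re z\ge1/2$, for small $\varepsilon$ we have $f>0$ and
\[
s''(t)=-t^{-3/2}\Big(\frac14-\varepsilon\Re\big(z(z-1)t^{z-1/2}\big)\Big)<0\quad\text{on }(0,1].
\]
The functional $S$ with density $s$ satisfies (I) and (III), and it satisfies (II) by Jensen's inequality.
For every law $y$,
\begin{equation}\label{increment}
S(p\circ_jy)-S(p)=\zeta_y(1/2)\,p_j^{1/2}+\varepsilon\Re\big(\zeta_y(z)\,p_j^z\big).
\end{equation}
The case $p=u_1$ gives $S(y)$, and then \eqref{zw} shows that $S$ is $f$-extensive at every $y\in\cY$.

Distinct complex powers of $r$ are linearly independent on $(0,1]$. Hence $f$ is not a power when $w\ne0$.
Moreover, $\zeta_y(z)\neq0$ for $y=u_2$ or $y=u_3$.
For this $y$, the right-hand side of \eqref{increment} is not a constant multiple of a real power of $p_j$.
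So $S$ is not a multiple of a Tsallis entropy.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{fixed}}]
(1)
Put $\theta:=1-q$ and $L(n):=S(u_n)$.
As before, $L$ is nondecreasing and $L(an)-L(n)=L(a)n^\theta$, and similarly for $b$.
If $\theta=0$, Proposition~\ref{digits} gives $L=ce_0$ with $c\geq 0$.
If $\theta\ne0$, computing $L(ab)$ in two ways gives $L(a)/e_\theta(a)=L(b)/e_\theta(b)=:c\geq 0$.
Then Proposition~\ref{digits} applies to $L-ce_\theta$ with $\lambda_a=\lambda_b=0$ and $\delta=q$, and gives $L=ce_\theta$.
In both cases $S=cS_q$ by Proposition~\ref{dense}.

(2)
A symmetric functional with (III) is $r^q$-extensive at every point mass, so we may assume that $y$ is not a point mass.
By Proposition~\ref{zeros}, $\zeta_y$ has a zero $z=\sigma+\ii\tau$ with $\sigma>1/2$ and $\tau\ne0$.
Since $1\le\sum_iy_i^\sigma$, we have $\sigma\le1$.
The function $Z(p):=\sum_jp_j^z$ is symmetric, continuous on each $\cP_n$ and unchanged by appending zeros. It satisfies
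\[
Z(p\circ_jy)=Z(p),\qquad Z(y)=1,\qquad Z(u_n)=n^{1-z}.
\]
Define $S:=S_q+U$, where
\[
U:=\min\{|Z-1|,\,2^{1-\sigma}-1\}\quad\text{if }\sigma<1,\qquad
U:=\frac{|Z|^2-1}{2(q+1)}\quad\text{if }\sigma=1.
\]
In both cases $U$ attains its maximum on $\cP_n$ at $u_n$, vanishes at $u_1$ and at $y$, and is not identically zero.
Hence $S$ satisfies (I)--(III) and is $r^q$-extensive at $y$.
As $S(y)=S_q(y)>0$, it is not a multiple of $S_q$.
Nonnegativity is clear if $\sigma<1$. If $\sigma=1$, it follows from
\[
1-|Z(p)|^2=\sum_{i\ne j}p_ip_j\Big(1-\cos\Big(\tau\log\frac{p_i}{p_j}\Big)\Big)\le2\sum_jp_j(1-p_j)
\]
and
\[
S_q(p)=\sum_jp_j\int_{p_j}^1t^{q-2}dt\ge\sum_jp_j\int_{p_j}^1t^{q}dt\ge\frac1{q+1}\sum_jp_j(1-p_j),
\]
where the sums run over the nonzero entries.
\end{proof}

We turn to Theorem~\ref{rank}. A solution of
\begin{equation}\label{unit}
x_1+\dots+x_k-x_1'-\dots-x_l'=0
\end{equation}
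is called \emph{nondegenerate} if no proper nonempty subsum of the left-hand side vanishes.
We use the following form of a theorem of Evertse, Schlickewei and Schmidt~\cite[Theorem~1.1]{ESS}:
\emph{if $G$ is a subgroup of $\mathbb{C}^\times$ of finite rank and $k,l\ge1$, then up to a common factor \eqref{unit} has only finitely many nondegenerate solutions with all terms in $G$.}

Fix a subgroup $\Gamma\subset(0,\infty)$ of finite rank. For $p,p'\in\cP$, write $p\sim p'$ if
\[
\sum_{j:\,p_j\in K}p_j=\sum_{j:\,p'_j\in K}p'_j\quad\text{for every coset } K \text{ of }\Gamma\text{ in }(0,\infty).
\]
This is an equivalence relation.
The class of a law does not change if we permute its entries, append a zero, or split an entry by a law whose nonzero entries lie in $\Gamma$.
Although the cosets of $\Gamma$ may be dense, the relation turns out to be closed on each $\cP_n$. This gives many continuous invariants.

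\begin{proposition}\label{tietze}
Let $\mathcal{E}$ be a set of equivalence classes such that each $\cP_n$ meets only finitely many of them, and let $\varphi:\mathcal{E}\to[0,1]$.
Then there exists $U:\cP\to[0,1]$ that is continuous on each $\cP_n$, is constant on every equivalence class, and takes the value $\varphi(E)$ on each $E\in\mathcal{E}$.
\end{proposition}

\begin{proof}
Fix $n$. Call a nonzero vector $(x,x')\in(\Gamma\cup\{0\})^n\times(\Gamma\cup\{0\})^n$ a \emph{block} if its nonzero entries form a nondegenerate solution of an equation \eqref{unit}.
Up to positive multiples there are finitely many blocks. Let $V$ be a finite set of representatives.

Suppose that $p,p'\in\cP_n$ and $p\sim p'$.
Decompose the vanishing sum attached to each coset into minimal vanishing subsums.
This writes $(p,p')$ as $\sum_it_iv_i$, where $t_i>0$ and the vectors $v_i\in V$ have disjoint supports.
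Conversely, any $(p,p')\in\cP_n\times\cP_n$ of this form with $t_i\ge0$ satisfies $p\sim p'$, because the nonzero entries of each $t_iv_i$ lie in one coset.
Thus the graph of $\sim$ on $\cP_n$ is the intersection of $\cP_n\times\cP_n$ with a finite union of closed cones, and so it is closed.

Let $X_n$ be the set of classes meeting $\cP_n$, with the quotient topology.
As the quotient of a compact Hausdorff space by a closed equivalence relation, $X_n$ is compact and Hausdorff.
The inclusion $X_n\subset X_{n+1}$ is induced by appending a zero.
It is continuous, hence a closed embedding.

We define $U$ on $X_n$ by induction, starting from the single point $X_1$.
Suppose that $U:X_n\to[0,1]$ is continuous and agrees with $\varphi$ on $\mathcal{E}\cap X_n$.
Extend it by $\varphi$ to the finitely many points of $\mathcal{E}\cap(X_{n+1}\setminus X_n)$.
The result is a continuous function on a closed subset of $X_{n+1}$.
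By Tietze's theorem it extends to a continuous map $X_{n+1}\to[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{rank}}]
Let $U$ be as in Proposition~\ref{tietze} with $U(u_1)=0$.
Then $S:=S_q+U$ is a nonnegative symmetric functional satisfying (I) and (III).
If the nonzero entries of $y$ lie in $\Gamma$, then $p\circ_jy\sim p$ and $y\sim u_1$, so $S$ is $r^q$-extensive at $y$.

The group $\Gamma$ is countable, so we can choose $x\in(0,1)$ that is not a rational multiple of an element of $\Gamma$.
The law $p^*:=(x,1-x)$ is not equivalent to any uniform law.
We may therefore prescribe $U(u_1)=U(u_2)=0$ and $U(p^*)=1$.
Then $S$ is not a multiple of $S_q$, which proves the first assertion.

Now assume that $1$ is the only algebraic number in $\Gamma$.
The uniform laws are then pairwise inequivalent.
We claim that, for each $n$, only finitely many of their classes meet $\cP_n$.

Let $t_1,\dots,t_d$ be a transcendence basis of the field $F:=\mathbb{Q}(\Gamma)$, and choose $t_1',\dots,t_d'\in\mathbb{C}$ algebraically independent over $F$.
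The assignment $t_i\mapsto t_i'$ extends to a field embedding $\iota:F\to\mathbb{C}$.
An element of $F\cap\iota(F)$ is algebraic over both $\mathbb{Q}(t_1,\dots,t_d)$ and $\mathbb{Q}(t'_1,\dots,t'_d)$, hence over $\mathbb{Q}$.
Therefore $\Gamma\cap\iota(\Gamma)=\{1\}$.

If $p\in\cP_n$ and $p\sim u_N$, then the nonzero entries of $p$ are $\gamma_1/N,\dots,\gamma_k/N$ with $\gamma_j\in\Gamma$ and $k\le n$. Thus
\[
\gamma_1+\dots+\gamma_k=N=\iota(\gamma_1)+\dots+\iota(\gamma_k).
\]
No nonempty subsum of either side vanishes, since the $\gamma_j$ are positive and $\iota$ is injective.
So when we decompose the difference of the two sides into minimal vanishing subsums, each $\gamma_j$ occurs together with some $\iota(\gamma_i)$.
By the finiteness theorem for the group $\Gamma\cdot\iota(\Gamma)$, the quotient $\gamma_j/\iota(\gamma_i)$ lies in a finite set independent of $p$ and $N$.
This quotient determines $\gamma_j$, because $\Gamma\cap\iota(\Gamma)=\{1\}$.
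Hence there are finitely many possibilities for $N$, and the claim follows.

By Proposition~\ref{tietze}, we may now prescribe $U(u_1)=U(p^*)=0$ and $U(u_N)=1$ for all $N\ge2$.
Then $U$ attains its maximum on $\cP_n$ at $u_n$, so $S$ satisfies (II).
Since $S$ agrees with $S_q$ at $p^*$ but not at $u_2$, it is not a multiple of $S_q$.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{marginal}}]
By symmetry we may assume $p_1\le p_2$. For $y\in\cP$, the function
\[
\Delta_y(t):=S((t,1-t)\circ_1y)-S((t,1-t))
\]
is continuous on $[0,1]$, with $\Delta_y(0)=0$ and $\Delta_y(1)=S(y)$.

Let $x\in\cP$ with $x_k>0$, and put $t':=p_1x_k/p_2\in(0,1]$ and $x':=(t',1-t')$.
In \eqref{one}, take $y^j=u_1$ for $j\ge3$, and let $(y^1,y^2)$ be first $(x\circ_ky,\,x')$ and then $(x,\,x'\circ_1y)$.
The two joint laws agree up to the order of their entries. Therefore
\[
f_1\big(S(x\circ_ky)-S(x)\big)=f_2\,\Delta_y(t').
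\]
The right-hand side depends on $x$ only through $x_k$.
So $S$ has what is known as the branching property (see \cite{ESSa}):
\begin{equation}\label{branch}
S(x\circ_ky)-S(x)=\Delta_y(x_k).
\end{equation}

Next compare \eqref{one} for $y^j=(t,1-t)\circ_1y$ and for $y^j=(t,1-t)$, the other conditional laws being $u_1$.
By \eqref{branch},
\[
\Delta_y(p_jt)=f_j\,\Delta_y(t)\quad\text{for } t\in(0,1],\ 1\le j\le n.
\]
Write $f_j=p_j^{q_j}$.
The continuous function $t^{-q_j}\Delta_y(t)$ is invariant under $t\mapsto p_jt$, so it is bounded on $(0,1]$.
Choose $y$ with $S(y)\ne0$. Evaluating at $t=p_i^m$ and letting $m\to\infty$ gives $q_i\ge q_j$.
Thus all $q_j$ have a common value $q$, and $q>0$ because $\Delta_y(t)\to0$ as $t\downarrow0$.

For every $y$, the function $t^{-q}\Delta_y(t)$ is continuous and has two incommensurable periods in the variable $-\log t$. Hence it is constant, that is, $\Delta_y(t)=t^qS(y)$.
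By \eqref{branch}, $S$ is $r^q$-extensive at every law.
It is therefore a multiple of $S_q$, by the result \cite[Theorem~1]{JK} quoted after Theorem~\ref{KS}.

Finally, suppose that all ratios $\log p_i/\log p_j$ are rational.
Then all $p_j$ are integer powers of some $\rho\in(0,1)$.
Let $S$ have the density $s$ in \eqref{example}, with $z=1/2+2\pi\ii/\log\rho$.
Since $p_j^z=p_j^{1/2}$, the identity \eqref{increment} gives \eqref{one} with $f_j=p_j^{1/2}$.
As in the proof of Theorem~\ref{two}, this $S$ is not a multiple of a Tsallis entropy.
\end{proof}

\end{document}
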